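\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}

\title{Consistency and Nearly Optimal Rates for Maximum Likelihood Estimation of a Two-component Mixture Model with a Log-concave Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of a known density and an unknown log-concave density. Zhou and Yao (2019) proved consistency of maximum likelihood when the known density decays at most exponentially and the unknown density obeys a prescribed lower bound. We remove both conditions, in every dimension and under misspecification, and show that the fixed point of their EM algorithm with the largest likelihood is consistent. On the line we obtain locally uniform rates at identifiable parameters. If the known component is heavy tailed, or has mass outside the support of the other, the mixing proportion is estimated at rate $n^{-1/2+o(1)}$ and the unknown density at rate $n^{-2/5}$, with no smoothness assumption. If the known component is standard normal and the other is at least as log-concave as a normal density of variance $\sigma^2\le3/4$, the rate for the proportion is $n^{-(1-\sigma^2)/(2-\sigma^2)+o(1)}$. This exponent is minimax optimal and is attained without knowledge of $\sigma$.
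\end{abstract}

\section{Introduction}

This paper concerns the mixture density
\begin{equation}\label{model}
g(x)=(1-p)f_0(x)+pf(x),
\end{equation}
in which $f_0$ is given and the proportion $p$ and the density $f$ are to be estimated. In large-scale testing, $f_0$ is the null density of a test statistic, often normal, $t$ or $F$, and $p$ is the fraction of false null hypotheses. Bordes et al.\ (2006) treated symmetric $f$. Patra and Sen (2016) left $f$ unrestricted and estimated the smallest $p$ compatible with $g$ by a minimum distance method with a tuning constant. They state a nearly parametric rate at each fixed distribution. Nguyen and Matias (2014) described obstacles to efficient estimation of $p$.

Zhou and Yao (2019) took $f$ to be log-concave and proposed maximum likelihood, computed by an EM algorithm. Their main result, Theorem 3.2, gives consistency without a rate. It requires $\log f_0(x)/(1+\|x\|)$ to be bounded, which excludes normal, uniform and exponential $f_0$, and hence all six of their simulation models. It also restricts $f$ by $f_0\le mf$ with $m(x)=c_0e^{c_1\|x\|^k}$. The function $m$ has to be fixed in advance, since the likelihood is otherwise unbounded.

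For mixtures of several log-concave densities, Chang and Walther (2007) gave an EM algorithm and Hu et al.\ (2016) proved consistency of a constrained estimator of the mixture density. Compton and Li (2026) give Hellinger bounds for minimum distance estimators of that density. Balabdaoui and Doss (2018) obtained the rate $n^{-2/5}$ for the component of a symmetric location mixture, given $\sqrt n$-consistent weights and locations from another method. The mixture density is estimated only at rate $n^{-2/5}$, so a bound on its error alone cannot give a faster rate for $p$.

We first prove existence and consistency without the two restrictions above. We then show that, on the line, maximum likelihood itself estimates $p$ at nearly the optimal rate, uniformly near an identifiable parameter. To our knowledge these are the first rates for this estimator. The main step compares it with an auxiliary fit that uses the true $p$. The two fits can be within $n^{-1/2+o(1)}$ of each other in Hellinger distance, although both are much farther from the truth.

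Section \ref{sec:id} treats identifiability. Section \ref{sec:mle} defines the estimator and states the results. Section \ref{sec:disc} discusses what remains open, and the proofs are in the Appendix (Section \ref{sec:app}).

\section{Identifiability}\label{sec:id}

Let $\F$ be the set of upper semicontinuous log-concave densities on $\R^d$, with the $L^1$ topology. For $\theta=(p,f)\in[0,1]\times\F$, let $g_\theta$ denote \eqref{model}. We call $\theta$, with $p>0$, \emph{identifiable} if $g_{\theta'}=g_\theta$ a.e.\ implies $\theta'=\theta$. The equation $g_{\theta'}=g_\theta$ reads $p'f'=pf+(p'-p)f_0$, which gives the following criterion.

\begin{prop}
The pair $(p,f)$ is identifiable if and only if there is no nonzero $s\in[-p,1-p]$ for which $pf+sf_0$ is a.e.\ equal to a log-concave function, possibly zero.
\end{prop}

\begin{rem}
The condition that $f/f_0$ tend to zero somewhere (Zhou and Yao, 2019, Proposition 2.1) excludes only $s<0$. If $f_0$ is uniform on $[0,1]$ and $f(x)=2(1-x)$, then $pf+sf_0$ is log-concave for every $s>0$.
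\end{rem}

\begin{exam}\label{ex:heavy}
If $\int e^{c\|x\|}f_0=\infty$ for all $c>0$, every pair with $p>0$ is identifiable, because $p'f'-pf$ has exponential tails. This covers $t$, $F$, log-normal and Pareto densities $f_0$.
\end{exam}

\begin{exam}\label{ex:supp}
Let $f=0$ on $(-\infty,b)$, let $f(x)/(x-b)\to\infty$ as $x\downarrow b$, and let $f_0$ be positive and differentiable near $b$. For $s<0$, the function $pf+sf_0$ takes negative values. For $s>0$, it has an infinite right slope inside its support. So $(p,f)$ is identifiable. This covers Models 3, 4 and 5 of Zhou and Yao.
\end{exam}

\begin{exam}\label{ex:normal}
After rescaling, their Model 1 has $f_0=N(0,1)$ and $f=N(3/2,1/4)$. It is identifiable for $p\ge1/5$. Indeed $pf/f_0=2p\exp\{\frac32-\frac32(x-2)^2\}$ tends to zero, which excludes $s<0$. For $0<s\le4/5$, this ratio equals $s/3$ at a point with $(x-2)^2>5/4$. At that point $\{\log(pf+sf_0)\}''=-\frac74+\frac{27}{16}(x-2)^2>0$.
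\end{exam}

\section{Maximum Likelihood Estimation}\label{sec:mle}

Let $X_1,X_2,\dots$ be independent with law $Q$, and let $Q_n$ be the empirical law of the first $n$. Put
\[
L(\theta,Q)=\int\log g_\theta\,dQ,\qquad L(Q)=\sup_{\theta\in[0,1]\times\F}L(\theta,Q),\qquad L_0=\int\log f_0\,dQ.
\]
The sample likelihood is in general unbounded, as $f$ may collapse onto an observation. We let $\hat\theta_n=(\hat p_n,\hat f_n)$ be any maximizer of $L(\theta,Q_n)$ subject to the cap $\|f\|_\infty\le e^{M_n}$. Tanaka and Takemura (2006) used an analogous constraint for location-scale mixtures. The cap will turn out to be only a technical device.

\subsection{Algorithm}

The EM algorithm of Zhou and Yao has no cap. From $\theta=(p,f)$ it computes $w_i=pf(X_i)/g_\theta(X_i)$ and moves to
\[
p^{\rm new}=\frac1n\sum_iw_i,\qquad f^{\rm new}\in\operatorname*{argmax}_{f'\in\F}\sum_iw_i\log f'(X_i),
\]
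where $0\log0=0$. A \emph{fixed point} is a pair with $p>0$ and all $g_\theta(X_i)>0$ that satisfies these relations with $(p^{\rm new},f^{\rm new})=(p,f)$. A \emph{best fixed point} is one with the largest likelihood. It involves no tuning parameter and corresponds to the usual practice for normal mixtures (Chen, 2017).

\subsection{Theoretical Properties}

A slab of half-width $\delta$ is a set $\{x:|v^\top x-b|\le\delta\}$ with $\|v\|=1$. Let $\omega(\delta)$ be the supremum of the $Q$-probabilities of these slabs. We assume:

\medskip\noindent
(A) $f_0$ is a Borel density, $\int\log^+f_0\,dQ<\infty$, $L(Q)>-\infty$, and $\omega(\delta)=O(|\log\delta|^{-d-3})$ as $\delta\to0$.
\medskip

\noindent
The law $Q$ need not belong to the model. The condition on $\omega$ holds, for example, if $Q$ has a bounded density and a moment of some positive order.

\begin{thm}\label{thm:exist}
Under (A), $L(Q)$ is finite and the set $\mathcal M$ of maximizers of $L(\cdot,Q)$ over $[0,1]\times\F$ is nonempty. The estimator $\hat\theta_n$ exists for every sample.
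\end{thm}

\begin{thm}\label{thm:cons}
Assume (A), $M_n\to\infty$ and $M_n/n\to c_0<\infty$. Put $c_*=\{L(Q)-L_0\}/d\in[0,\infty]$. The following hold almost surely, for every choice of maximizers.
\begin{itemize}
\item[(a)] If $c_0<c_*$ or $c_0=0$, then $L(\hat\theta_n,Q_n)\to L(Q)$ and $\inf_{(p,f)\in\mathcal M}\|\hat p_n\hat f_n-pf\|_1\to0$. If also $\mathcal M=\{(p^*,f^*)\}$ with $p^*>0$, then $\hat p_n\to p^*$ and $\|\hat f_n-f^*\|_1\to0$. In that case $x_n\to x$ implies $\limsup\hat f_n(x_n)\le f^*(x)$, and $\hat f_n(x_n)\to f^*(x)$ unless $x\in\partial\{f^*>0\}$.
\item[(b)] If $c_0>c_*$, then $\hat p_n\to0$.
\item[(c)] If $c_0<c_*$, then for all large $n$ the capped maximizers are exactly the best fixed points.
\end{itemize}
\end{thm}

\begin{rem}
If $Q$ has density $g_\theta$ with $\theta$ identifiable, then $\mathcal M=\{\theta\}$ and $dc_*=\int g_\theta\log(g_\theta/f_0)>0$. So the best fixed point is strongly consistent. Zhou and Yao allow any sequence of laws converging in Mallows' distance, whereas we treat empirical laws. Without a lower bound on $f$, some condition on $\omega$ is unavoidable: if $Q$ charges a hyperplane and $L_0$ is finite, then $L(Q)=\infty$.
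\end{rem}

For the rates we take $d=1$ and assume:

\medskip\noindent
(B) $f_0$ is bounded, has finitely many monotone pieces, and has a moment of some positive order.
\medskip

\noindent
Capital letters denote the measure, or the distribution function, of the corresponding density. Let $\F_\sigma$ consist of the $f\in\F$ for which $\log f(x)+x^2/(2\sigma^2)$ is concave.

\begin{thm}\label{thm:rate}
Assume (B), $M_n\to\infty$ and $M_n=O(\log n)$. Let $\theta_*=(p_*,f_*)$ be identifiable with $0<p_*<1$. Fix one of the following settings, where $k$ is an absolute constant.
\begin{itemize}
\item[(a)] $f_0$ has unbounded support, $\F'=\F$, and
\[
e_n=\frac{C(\log n)^k}{\sqrt n\;F_0\{|x|>C\log n\}}.
\]
\item[(b)] $\F'$ consists of the $f\in\F$ that vanish outside a given closed interval $J_0$ with $F_0(J_0)<1$, and $e_n=C(\log n)^k/\sqrt n$.
\item[(c)] $f_0=N(0,1)$, $\F'=\F_\sigma$ with $0<\sigma<1$, and
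\[
e_n=n^{-\beta}e^{C\sqrt{\log n}},\qquad\beta=\min\Big\{\frac{1-\sigma^2}{2-\sigma^2},\ \frac{4(1-\sigma^2)}5\Big\}.
\]
\end{itemize}
Then there are $C<\infty$ and a neighborhood $U$ of $\theta_*$ such that, for all large $n$ and all $\theta=(p,f)\in U$ with $f\in\F'$,
\[
P_\theta\big(|\hat p_n-p|+\|\hat F_n-F\|_\infty>e_n\big)\le n^{-2}.
\]
Moreover $\|\hat f_n-f\|_1=O_P(n^{-2/5}+e_n)$, uniformly over these $\theta$.
\end{thm}

By Theorem \ref{thm:cons}(c), the best fixed point has the same rates at each such $\theta$.

\begin{exam}
For the four families named in Example \ref{ex:heavy}, and for Models 3, 4 and 5 in Example \ref{ex:supp}, we get $e_n=n^{-1/2+o(1)}$. In Example \ref{ex:normal} we get $e_n=n^{-3/7+o(1)}$. In all these cases $\|\hat f_n-f\|_1=O_P(n^{-2/5})$, as for a sample drawn from $f$ itself.
\end{exam}

The next theorem shows that a logarithmic loss in (a) cannot be avoided, and that the exponent in (c) is optimal for $\sigma^2\le3/4$.

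\begin{thm}\label{thm:lower}
Let $0<p_*<1$ and consider either of these settings.
\begin{itemize}
\item[(a)] $f_0$ is the $t$ density with $q$ degrees of freedom, $f_*$ is standard logistic, $\F'=\F$, and $e_n'=n^{-1/2}(\log n)^{q/2}$.
\item[(b)] $f_0=N(0,1)$, $f_*=N(\mu,\sigma^2)$ with $\sigma<1$, $\F'=\F_\sigma$, and $e_n'=n^{-(1-\sigma^2)/(2-\sigma^2)}e^{-C\sqrt{\log n}}$.
\end{itemize}
There are $c,C>0$ such that, for every neighborhood $U$ of $(p_*,f_*)$ and all estimators $\tilde p_n$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in U,\ f\in\F'}P_\theta(|\tilde p_n-p|\ge ce_n')\ge c.
\]
\end{thm}

\section{Discussion}\label{sec:disc}

The results apply to the best fixed point of the EM algorithm. We have not shown that the algorithm reaches it from a given starting value. For a normal $f_0$ and $\sigma^2>3/4$, our upper and lower exponents differ, and we do not know whether maximum likelihood is optimal there. The exact subpolynomial factors, the limit law of $\hat p_n$, and the rates for $d\ge2$ are also left open.

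\section{Appendix}\label{sec:app}

The letters $c,C$ denote positive constants that may change from line to line. We use the relative Vapnik--Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-n^{-3}$, all slabs $A$, and for $d=1$ all intervals $A$, satisfy
\begin{equation}\label{vc}
|Q_n(A)-Q(A)|\le C\sqrt{Q(A)\log n/n}+C\log n/n.
\end{equation}

\subsection{Proofs of Existence and Consistency}

\begin{lem}\label{lem:comp}
Every sequence in $\F$ has a subsequence $(f_j)$ of one of two types.
\begin{itemize}
\item[(i)] $f_j\to f\in\F$ in $L^1$ and $f_j(x)\le Ce^{-\|x\|/C}$. If $x_j\to x$, then $\limsup f_j(x_j)\le f(x)$, and $f_j(x_j)\to f(x)$ unless $x\in\partial\{f>0\}$.
\item[(ii)] There is a hyperplane $\Pi$ such that $f_j(x_j)\to0$ whenever $x_j\to x\notin\Pi$.
\end{itemize}
\end{lem}

\begin{proof}
By Rockafellar and Wets (1998, Theorems 7.6 and 7.17), a subsequence of $\log f_j$ hypo-converges to an upper semicontinuous concave $\psi:\R^d\to[-\infty,\infty]$. This implies $\limsup\log f_j(x_j)\le\psi(x)$ for $x_j\to x$. If $\{\psi>-\infty\}$ has empty interior, (ii) follows. Otherwise the same theorems give locally uniform convergence off the boundary of this set. Then $\int e^\psi\le1$ by Fatou's lemma, so $\psi<\infty$ and $\psi\to-\infty$ at infinity. Take an interior point $x_0$ and a sphere about it on which $\psi\le\psi(x_0)-2$. Eventually $\log f_j\le\log f_j(x_0)-1$ on the sphere, and the $f_j$ are uniformly bounded inside it. Concavity gives the envelope, and dominated convergence gives (i) with $f=e^\psi$.
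\end{proof}

Fix $\alpha$ with $(d+2)/(d+3)<\alpha<1$.

\begin{lem}\label{lem:usc}
Under (A), the following hold almost surely.
\begin{itemize}
\item[(a)] For large $n$, no slab of half-width $\exp(-n^\alpha)$ contains $d+1$ of $X_1,\dots,X_n$.
\item[(b)] Along any subsequence, let $\theta_n=(p_n,f_n)$ satisfy $p_n\to p$ and $\|f_n\|_\infty\le e^{M_n}$, where $M_n/n\to c_0$. Then $\limsup L(\theta_n,Q_n)$ is at most $L((p,f),Q)$ for type (i), and at most $\log(1-p)+L_0+dc_0$ for type (ii).
\end{itemize}
Part (b) also holds with $Q$ in place of $Q_n$, with no cap and with $c_0=0$.
\end{lem}

\begin{proof}
The reciprocal of the inradius of a simplex is the sum of the reciprocals of its altitudes. So among $d+1$ points in a slab of half-width $\delta$, one is within $(d+1)\delta$ of the affine hull of the others. The event in (a) therefore fails with probability at most $n^{d+1}\omega((d+1)e^{-n^\alpha})$, which is summable.

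For (b), fix $T>0$ and note that
\begin{equation}\label{trunc}
\log g_{\theta_n}\le\log\{(1-p_n)f_0+p_n\min(f_n,e^T)\}+(\log f_n-T)_+.
\end{equation}
Almost surely, the law of $(x,f_0(x))$ under $Q_n$ converges weakly to its law under $Q$, and the mean of $\log^+f_0$ converges. As in D\"umbgen et al.\ (2011), apply Skorohod's representation and Fatou's lemma to the first term of \eqref{trunc}. The upper limit of its integral is at most $L((p,f),Q)$ for type (i). For type (ii) it is at most $\log(1-p)+L_0$, since $Q(\Pi)=0$.

For type (i), the second term vanishes when $T$ is large. In general, the convex set $\{f_n\ge e^s\}$ has volume at most $e^{-s}$, so by John's theorem it lies in a slab of half-width $Ce^{-s/d}$. Using \eqref{vc} for $s\le Cn^\alpha$ and (a) for larger $s$, we get
\[
\int(\log f_n-T)_+\,dQ_n\le2\int_T^\infty\omega(Ce^{-s/d})\,ds+Cn^{\alpha-1}\log n+dM_n/n.
\]
Let $n\to\infty$ and then $T\to\infty$. With $Q$ in place of $Q_n$, only the first term on the right is needed.
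\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take a maximizing sequence for $L(\cdot,Q)$ with $p_j\to p$ and $(f_j)$ of type (i) or (ii). By Lemma \ref{lem:usc}, either $L(Q)\le L((p,f),Q)$ or $L(Q)\le L_0$. In both cases the supremum is attained and finite.

Now take a maximizing sequence for the capped sample likelihood. For type (i), its limit is a maximizer. For type (ii), the uniform density on a convex body of volume $e^{-M_n}$ containing the observations in $\Pi$ does at least as well as the sequence does in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
(a) A fixed element of $\mathcal M$ eventually satisfies the cap, so $\liminf L(\hat\theta_n,Q_n)\ge L(Q)$. Consider a subsequence with $\hat p_n\to p$ and $(\hat f_n)$ of type (i) or (ii), and apply Lemma \ref{lem:usc}. For type (i), the limit lies in $\mathcal M$. Type (ii) is impossible if $c_0<c_*$. If $c_0=c_*=0$, it forces $p=0$, and pairs with $p=0$ then lie in $\mathcal M$. In every case the likelihood tends to $L(Q)$. The remaining claims follow from Lemma \ref{lem:comp}(i).

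(b) Take $p=1/n$ and $f$ uniform on a convex body of volume $e^{-M_n}$ containing $X_1,\dots,X_d$. This gives $\liminf L(\hat\theta_n,Q_n)\ge L_0+dc_0>L(Q)$. Lemma \ref{lem:usc} leaves only type (ii) with $\hat p_n\to0$.

(c) Only type (i) with $p>0$ occurs in (a). Hence, for large $n$, all capped maximizers have $\hat p_n>0$ and $\|\hat f_n\|_\infty\le C<e^{M_n}$.

\emph{These maximizers are fixed points.} Compute the $w_i$ at $\hat\theta_n$. By Jensen's inequality, increasing
\[
\sum_iw_i\log\{pf(X_i)\}+\sum_i(1-w_i)\log(1-p)
\]
from its value at $\hat\theta_n$ increases the likelihood. So $\hat p_n=n^{-1}\sum w_i$. Suppose some $f'\in\F$ gives a larger value of $\sum w_i\log f(X_i)$ than $\hat f_n$ does. Then so does $\zeta=\hat f_n^{1-\lambda}(f')^\lambda$, which has integral at most one and satisfies the cap for small $\lambda>0$. The functions $\sup_{\|y-x\|\le s}\zeta(y)$ are upper semicontinuous and log-concave, dominate $\zeta$, and have the same maximum. Their integrals increase continuously to infinity with $s$. One of them is a density, contradicting maximality.

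\emph{Fixed points with $L(\theta,Q_n)\ge L(Q)-1$ have $\log\|f\|_\infty\le Cn^\alpha$.} Let $f$ have mean $\mu$ and covariance $\Sigma$. Put $v=-\frac12\log\det\Sigma$ and $Y_i=\Sigma^{-1/2}(X_i-\mu)$. Isotropic log-concave densities are bounded by $Ce^{-c\|y\|}$, with constants depending only on $d$ (Kim and Samworth, 2016). Thus $\log\|f\|_\infty\le v+C$, and we may assume $v\ge1$.

Since $\sum_j\log^+g_\theta(X_j)\le Cnv$, the likelihood bound gives $g_\theta(X_i)\ge e^{-Cnv}$ for each $i$. The weights $W_i=w_i/(np)$ therefore sum to one and satisfy $W_i\le e^{Cnv-c\|Y_i\|}$. For $R=C'nv$ with $C'$ large,
\[
\sum_{\|Y_i\|>R}4W_i\|Y_i\|^2<1.
\]
Suppose at most $d$ of the $Y_i$ have norm at most $R$. They lie in a hyperplane $z^\top y=b$ with $\|z\|=1$ and $|b|\le R$. Put $\chi(x)=\{z^\top\Sigma^{-1/2}(x-\mu)-b\}^2$. Compare $f$ with the density proportional to $fe^{-\lambda\chi}$ in the M step, and let $\lambda\downarrow0$. This gives the contradiction
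\[
1\le\int\chi f\le\sum_iW_i\chi(X_i)<1.
\]
So $d+1$ observations lie in an ellipsoid whose shortest semi-axis is at most $Re^{-v/d}$. Lemma \ref{lem:usc}(a) gives $C'nve^{-v/d}\ge e^{-n^\alpha}$, whence $v\le Cn^\alpha$.

Finally, let $M_n'=\max(M_n,n^{(1+\alpha)/2})$. What we have shown applies to this cap too. Its maximizers have bounded height, so they eventually coincide with those for $M_n$, and they are fixed points. A fixed point with at least their likelihood satisfies the cap $M_n'$, so it is one of them.
\end{proof}

\subsection{An Auxiliary Estimator}\label{sec:aux}

We now work under the assumptions of Theorem \ref{thm:rate}. By Lemma \ref{lem:comp}, $\theta_*$ has a neighborhood $U_0$ in which $c\le p\le1-c$, $f(x)\le Ce^{-|x|/C}$, and $f\ge c$ on a fixed interval. Let $\theta\in U_0$ be the true parameter. All constants are uniform in $\theta$. We put $\eps=n^{-1/2}$ and write $A\lesssim B$ for $A\le C(\log n)^kB$ with $k$ absolute.

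Let $S=\{f\ge n^{-4}\}$, a compact interval within $[-C\log n,C\log n]$. Define
\[
a=1-p,\qquad h=pf1_S,\qquad\phi=\log h,\qquad g=af_0+h,\qquad w=h/g,
\]
with $w=0$ off $S$. From here on $g$ denotes this truncation, which satisfies $\|g-g_\theta\|_1\le Cn^{-4}\log n$. By the moment condition, there is a fixed negative power $\eta\le n^{-4}$ of $n$ with $F_0\{f_0<\eta\}\le n^{-4}$. The set $\Omega=S\cup\{f_0\ge\eta\}$ is a union of boundedly many intervals.

With probability at least $1-n^{-2}$, the observations are distinct and lie in $\Omega$, and $\xi=Q_n-G$ satisfies
\begin{equation}\label{noise}
|\xi(I)|\lesssim N(I):=\eps\sqrt{G(I)}+\eps^2\qquad\text{for all intervals }I.
\end{equation}
We argue deterministically on this event.

Write $\|\zeta\|_I^2=\int_I\zeta^2g$ and $w_I=\sup_Iw$. Let $\|\zeta\|_{V(I)}$ be $\sup_I|\zeta|$ plus the variation of $\zeta$ on $I$. This norm is submultiplicative. We use two elementary facts repeatedly. First, for a finite signed measure $\mu$,
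\begin{equation}\label{bv}
\Big|\int_I\zeta\,d\mu\Big|\le C\|\zeta\|_{V(I)}\sup\{|\mu(I')|:I'\subset I\text{ an interval}\}.
\end{equation}
Second, if boundedly many functions have variation $O(\log n)$ on an interval, it can be cut into $O(\log n)$ intervals on which each has variation at most one. Single points count as intervals.

A \emph{block} is an interval in $S$ on which $\phi$ and $\log(f_0+n^{-4})$ have variation at most one. By (B), $S$ splits into $O(\log n)$ blocks. On a block, each of $h,g,w$ is constant up to a bounded factor.

Take a finite grid in $S$ containing its endpoints and all observations in $S$. Put $\ell(\zeta)=\int\log\zeta\,dQ_n-\int\zeta\,dx$. Let $\tilde\phi$ maximize $\ell(af_0+e^\psi1_S)$ over the compact set of concave $\psi$ that are linear between grid points and satisfy $|\psi-\phi|\le1$ at the grid points. Set
\[
u=\tilde\phi-\phi,\quad\tilde h=e^{\tilde\phi}1_S,\quad\tilde g=af_0+\tilde h,\quad\tilde w=\tilde h/\tilde g,\quad\nu=Q_n-\tilde G.
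\]
Since $\phi$ is continuous on $S$, a fine grid gives $|u|\le2$. On a block $B$ we then have
\begin{equation}\label{block}
\|u\|_{V(B)}\le C,\qquad\|\tilde w\|_{V(B)}\le Cw_B,\qquad\|1/\tilde w\|_{V(B)}\le C/w_B.
\end{equation}
Also $d\nu=d\xi-h(e^u-1)\,dx$ on $S$, so every interval $I\subset S$ satisfies
\begin{equation}\label{energy}
\int_Iu\tilde w\,d\nu\le\int_Iu\tilde w\,d\xi-c\|wu\|_I^2.
\end{equation}

Part (a) of the next lemma is a local inequality of Marshall's type; compare D\"umbgen et al.\ (2007) and Kim et al.\ (2018). Perturbation at knots is used as in D\"umbgen and Rufibach (2009).

\begin{lem}\label{lem:aux}
If the grid is fine enough, the following hold.
\begin{itemize}
\item[(a)] $|\nu(I)|\lesssim N(I)$ for every interval $I$.
\item[(b)] If $\psi$ is concave on a block $B$ and $|\psi-\phi|\le1$ there, then
\[
\int_B(\psi-\tilde\phi)\tilde w\,d\nu\lesssim\eps\|w(\psi-\tilde\phi)\|_B+\eps^2.
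\]
\end{itemize}
\end{lem}

\begin{proof}
The \emph{knots} are the endpoints of $S$ and the points where the slope of $\tilde\phi$ drops. A knot interval is the closed interval between consecutive knots.

\emph{Step 1.} Let $E=[\tau_1,\tau_2]$ for any two knots $\tau_1<\tau_2$, and let $\psi$ be concave on $E$ with $|\psi-\phi|\le1$. We claim that
\begin{equation}\label{kkt}
\int_E(\psi-\tilde\phi)\tilde w\,d\nu\le Cw_E/n.
\end{equation}
Let $\Delta$ be linear between grid points. Give it the value $\psi-\tilde\phi$ at grid points interior to $E$, the value $\min(\psi-\tilde\phi,0)$ at $\tau_1$ and $\tau_2$, and the value zero at the other grid points. Then $\Delta$ is concave on every knot interval, so $\tilde\phi+\lambda\Delta$ is concave for small $\lambda>0$. It also stays within one of $\phi$ on the grid. Differentiating $\ell$ gives $\int\Delta\tilde w\,d\nu\le0$.

The difference $\Delta-(\psi-\tilde\phi)1_E$ is bounded and vanishes at all observations other than $\tau_1,\tau_2$. Its integral against $\tilde w\,dQ_n$ is therefore $O(w_E/n)$. Since $\psi-\tilde\phi$ has variation $O(\log n)$, its integral against $\tilde h\,dx$ is at most $C\log n$ times the mesh in absolute value. A fine grid makes this less than $n^{-1}\inf_Sw$, which proves \eqref{kkt}.

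\emph{Step 2.} Let $\mu$ satisfy \eqref{noise} in place of $\xi$. If $v$ is convex or concave on an interval $I\subset S$ and $|v|\le3$, then
\begin{equation}\label{mono}
\Big|\int_Iv\tilde w\,d\mu\Big|\lesssim\eps\|wv\|_I+\eps^2.
\end{equation}
Indeed, cut $I$ into $O(\log n)$ blocks $B$ on which $\log(|v|+1/n)$ has variation at most one. On each of them, $\|v\tilde w\|_{V(B)}\le C$ and $\|v\tilde w\|_{V(B)}\sqrt{G(B)}\le C(\|wv\|_B+1/n)$. Now apply \eqref{bv}.

\emph{Step 3.} On a knot interval $E$, the function $u$ is convex. Combining \eqref{kkt} for $\psi=\phi$ with \eqref{energy} and \eqref{mono} gives $\|wu\|_E^2\lesssim\eps\|wu\|_E+\eps^2$. Hence $\|wu\|_E\lesssim\eps$. For $I\subset E$, the Cauchy--Schwarz inequality gives $|\tilde G(I)-G(I)|\le C\|wu\|_E\sqrt{G(I)}$. So (a) holds inside knot intervals.

\emph{Step 4.} A block $B$ consists of at most two end pieces, each inside a knot interval, and possibly the interval $E$ between its first and last knots. By \eqref{kkt} for $\psi=\phi\pm1$, together with \eqref{bv}--\eqref{energy},
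\[
\pm\int_E\tilde w\,d\nu\le\int_Eu\tilde w\,d\xi+Cw_B/n\lesssim w_BN(B).
\]
The end pieces obey the same bound by Step 3 and \eqref{bv}. Subintervals of blocks are blocks, so $|\int_I\tilde w\,d\nu|\lesssim w_BN(B)$ for all intervals $I\subset B$. Applying \eqref{bv} to $1/\tilde w$ and the measure $\tilde w\,d\nu$ gives $|\nu(B)|\lesssim N(B)$. Sum over blocks and use $\nu=\xi$ off $S$ to obtain (a).

For (b), use \eqref{kkt} on $E$. On the end pieces $\psi-\tilde\phi$ is concave, and \eqref{mono} applies with $\mu=\nu$.
\end{proof}

\subsection{Comparison with the Maximum Likelihood Estimator}

We drop the index $n$ from the estimators. Put
\[
\hat h=\hat p\hat f=e^{\hat\phi},\qquad t=p-\hat p,\qquad\hat g=(a+t)f_0+\hat h,\qquad D^2=\int(\sqrt{\hat g}-\sqrt{\tilde g})^2.
\]
On $\Omega$, let $y=\hat g/\tilde g$ and $\Lambda=\max(\log y,-4)$. The cap gives $|\Lambda|\le C\log n$.

Normalizing $\tilde g$ does not decrease $\ell$, and for large $n$ it gives a member of the capped model. Hence $\ell(\hat g)\ge\ell(\tilde g)$. On $\Omega$ use $y-1-\Lambda\ge(\sqrt y-1)^2$, and off $\Omega$ use $\hat g-\tilde g\ge(\sqrt{\hat g}-\sqrt{\tilde g})^2-2\tilde g$. This yields
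\begin{equation}\label{basic}
D^2\le\int_\Omega\Lambda\,d\nu+2n^{-4}.
\end{equation}

Let $sJ$ denote the interval concentric with $J$ of length $s|J|$. A \emph{cell} is an interval $J$ of positive length such that $4J$ is a block. It is \emph{regular} if $|\hat\phi-\phi|\le1/2$ on $2J$. By concavity, $\phi$ and $\tilde\phi$ are $C/|J|$-Lipschitz on $3J$. If $J$ is regular, $\hat\phi$ is $C/|J|$-Lipschitz on $\frac32J$.

\begin{lem}\label{lem:local}
\leavevmode
\begin{itemize}
\item[(a)] For every interval $J\subset\Omega$, $\ \int_J\Lambda\,d\nu\lesssim\eps\big(\eps+D+|t|\sqrt{G(J)}+\|w\|_J\big)$.
\item[(b)] If the cell $J$ is not regular, then $\|w\|_J\lesssim\eps+D+|t|\sqrt{G(J)}$.
\item[(c)] On a cell $J$, let $\Delta$ be $C/|J|$-Lipschitz with $|\Delta|\le3$, and put $y_\Delta=1-\tilde w+\tilde we^\Delta$. Then $\|w\Delta\|_J\le C\|y_\Delta-1\|_J$ and
\[
\Big|\int_J(\log y_\Delta-\tilde w\Delta)\,d\nu\Big|\lesssim\eps\|w\Delta\|_J+\eps^2.
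\]
\item[(d)] For every interval $J\subset\Omega$, $\ \int_J\Lambda\,d\nu\lesssim\eps\big(\eps+D+|t|\sqrt{G(J)}\big)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Since $\tilde g\ge c\eta$ on $\Omega$, the functions $\log\tilde g$ and $\log(\hat h+\eta/n)$ have variation $O(\log n)$ on $J$. Cut $J$ into $O(\log n)$ intervals $I$, each a block or disjoint from $S$, on which both variations are at most one. Put $z=\sup_I(\hat h+\eta/n)/\tilde g$ and $b=|t|+w_I$. We have
\[
y-1=(t/a)(1-\tilde w)-\tilde w+\hat h/\tilde g,
\]
so $\|y-1\|_{V(I)}\le C(b+z)$. If $z\le1$, the same bound holds for $\Lambda$, which is a Lipschitz function of $y$ vanishing at one. If $z>1$, then $y\ge cz$ on $I$, so $\|\Lambda\|_{V(I)}\le C\log n$. In both cases $\|\Lambda\|_{V(I)}\lesssim b+\min(z,1)$.

The displayed identity also gives $\min(z,1)\le C(|\sqrt y-1|+b+1/n)$ throughout $I$. Thus $\min(z,1)\sqrt{G(I)}\le C(D+b\sqrt{G(I)}+1/n)$. Apply \eqref{bv} and Lemma \ref{lem:aux}(a), and sum over $I$.

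(b) Choose $x\in2J$ with $|\hat\phi(x)-\phi(x)|>1/2$. Choose $\delta=c|J|$ so small that $[x-3\delta,x+3\delta]\subset3J$ and $|\phi-\phi(x)|\le1/100$ on this interval. If $\hat\phi(x)<\phi(x)-1/2$, unimodality gives $\hat\phi<\phi(x)-1/2$ on one side of $x$. Suppose instead that $\hat\phi(x)>\phi(x)+1/2$. If $\hat\phi(x+\delta)\ge\phi(x)+1/8$, this lower bound holds on $[x,x+\delta]$. Otherwise concavity gives $\hat\phi\le\phi(x)-1/4$ on $[x+2\delta,x+3\delta]$.

In every case, $\hat\phi-\phi$ has constant sign and absolute value at least $1/10$ on an interval $I\subset3J$ of length $\delta$. Therefore
\[
w_JG(J)\le C\Big|\int_I(\hat h-h)\Big|\le C\big\{|(\hat G-\tilde G)(I)|+|(\xi-\nu)(I)|+|t|F_0(I)\big\}.
\]
As $|(\hat G-\tilde G)(I)|\le D^2+2D\tilde G(I)^{1/2}$, the right side is
\[
\lesssim(\eps+D)\sqrt{G(J)}+(\eps+D)^2+|t|G(J).
\]
If $\sqrt{G(J)}>\eps+D$, divide by $\sqrt{G(J)}$. Otherwise (b) follows from $w\le1$.

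(c) The first claim follows from $y_\Delta-1=\tilde w(e^\Delta-1)$. By Taylor's formula,
\[
\log y_\Delta-\tilde w\Delta=\tilde w\Delta^2\Theta(\tilde w,\Delta),
\]
where $\Theta$ is smooth on $[0,1]\times[-3,3]$. The Lipschitz bound gives $\|\Theta(\tilde w,\Delta)\|_{V(J)}\le C$ and $\|\Delta^2\|_{V(J)}\le C|J|^{-1}\int_J|\Delta|$. So the $V(J)$ norm of the remainder is at most $C\min\{1,\|w\Delta\|_J/\sqrt{G(J)}\}$. Apply \eqref{bv} and Lemma \ref{lem:aux}(a).

(d) Off $S$ the claim is (a). Cut $J\cap S$ into $O(\log n)$ blocks, and remove from each block the points within $1/n$ of its ends. On these pieces $\|w\|\le C\eps$, so (a) suffices again. The rest of each block splits into $O(\log n)$ cells, with lengths decreasing geometrically toward the ends. For cells that are not regular, combine (a) and (b).

It remains to treat a regular cell $J$. Take $\Delta=\hat\phi-\tilde\phi$, so that $y=y_\Delta+(t/a)(1-\tilde w)$. Since $y$ is bounded on $J$, we have $\|y-1\|_J\le CD$. Hence $\|w\Delta\|_J\le C(D+|t|\sqrt{G(J)})$ by (c). Moreover $\|\Lambda-\log y_\Delta\|_{V(J)}\le C|t|$. For small $|t|$ this holds because $y_\Delta\ge e^{-3}$ and $\Lambda=\log y$. For other $t$ it holds because both functions have bounded norm. Now write
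\[
\Lambda=(\Lambda-\log y_\Delta)+(\log y_\Delta-\tilde w\Delta)+\tilde w\Delta.
\]
Bound the three integrals by \eqref{bv}, part (c), and Lemma \ref{lem:aux}(b) with $\psi=\hat\phi$, respectively.
\end{proof}

Combining \eqref{basic} with Lemma \ref{lem:local}(d) gives the central estimate
\begin{equation}\label{key}
D^2\lesssim\eps^2+\eps|t|.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}

\paragraph{Localization.}
Suppose $G_{\theta_j}\to G_{\theta_*}$ uniformly, and pass to a subsequence with $p_j\to p'$. If $p'=0$, then $g_{\theta_*}=f_0$, contrary to identifiability. So $f_j$ converges weakly to the density $\{g_{\theta_*}-(1-p')f_0\}/p'$. A density that is a weak limit of log-concave densities is log-concave, and the convergence holds in $L^1$ (Cule and Samworth, 2010, Proposition 2). Identifiability now gives $\theta_j\to\theta_*$.

We have $\|\hat g-\tilde g\|_1\le CD$. By \eqref{key} and Lemma \ref{lem:aux}(a), $\|\hat G-G_\theta\|_\infty\to0$ uniformly on our event. Taking $U$ small and $n$ large, we may therefore assume that $\theta$ and $\hat\theta$ lie in any prescribed neighborhood $U_1\subset U_0$ of $\theta_*$. In particular, $|t|$ is below any prescribed constant.

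The same bounds give $\|\hat F-F\|_\infty\lesssim\eps+D+|t|\lesssim\eps+|t|$. For the first assertion it thus suffices to bound $|t|$.

\paragraph{Setting (a).}
Let $O=\{|x|>C\log n\}$, with $C$ so large that $O\cap S=\emptyset$ and $\int_O\hat h\le n^{-2}$. Put $\pi=F_0(O)$. Then
\[
D\ge\big|\hat G(O)^{1/2}-\tilde G(O)^{1/2}\big|\ge|t|\sqrt\pi/2-1/n.
\]
By \eqref{key}, $t^2\pi\lesssim\eps^2+\eps|t|$. Hence $|t|\lesssim\eps/\pi$.

\paragraph{Setting (b).}
After a reflection if necessary, there are fixed $b<b'$ with $J_0\subset(-\infty,b]$ and $F_0(b',\infty)>0$. The function $1-\hat F$ is log-concave and is at least $1/2$ at a fixed point to the left of $b$. Therefore $\hat H(b',\infty)\le C\hat H(b,\infty)^{1+c}$. Since $\hat g-\tilde g=tf_0+\hat h$ on $(b,\infty)$, we obtain $\hat H(b,\infty)\le|t|+CD$ and
\[
|t|F_0(b',\infty)\le CD+C(|t|+D)^{1+c}.
\]
As $|t|$ and $D$ are small, $|t|\le CD$. Now \eqref{key} gives $|t|\lesssim\eps$.

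\paragraph{Setting (c).}
Put $\gamma=\sigma^2/(1-\sigma^2)$ and write $A\preceq B$ for $A\le e^{C\sqrt{\log n}}B$. We may assume $|t|\ge1/n$. Then $T=\log(1/|t|)$ is at most $\log n$ and exceeds any prescribed constant.

Let $r=h/f_0$. The function $\log r+x^2/(2\gamma)$ is concave. Since the mode and the height of $f$ are bounded, $\log r(x)\le C+C|x|-x^2/(2\gamma)$. In particular $r\le C$, $g\asymp f_0$ and $w\asymp r$. Also $r\ge c$ on a fixed interval, whose length we call $4b$. Write $\{r\ge|t|\}=[x_-,x_+]$, so that $|x_\pm|\le\sqrt{2\gamma T}+C$. Define
\[
\pi=\max\{f_0(x_-),f_0(x_+)\},\qquad\rho=\pi|t|^{-\gamma},\qquad\Gamma=t^2\pi=|t|^{2+\gamma}\rho.
\]
The bound on $x_\pm$ gives $\rho\succeq1$. The concave function $\log(r/|t|)$ has maximum at least $T-C$ and is nonnegative exactly on an interval of length $O(\sqrt T)$. Consequently
\begin{equation}\label{slope}
r\ge|t|e^{c\sqrt T}\ \text{ on }A:=[x_-+b,x_+-b],\qquad r\le|t|e^{-c\sqrt T}\ \text{ off }(x_--b,x_++b).
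\end{equation}

\emph{Step 1: $\Gamma\preceq D^2$.} Let $x\in[x_+-2b,x_+-b]$. We claim that $|\hat g-\tilde g|>|t|f_0/2$ at one of the points $x,x+3b,x+6b$. Suppose not, and put $\hat r=\hat h/f_0$. By \eqref{slope}, $\tilde h\le|t|f_0/4$ at the last two points. If $t>0$, this makes $\hat h=\hat g-\tilde g+\tilde h-tf_0$ negative there, which is impossible. If $t<0$, we get
\[
\hat r(x)\ge|t|e^{c\sqrt T-2},\qquad\hat r(x+3b)\le2|t|,\qquad\hat r(x+6b)\ge|t|/2.
\]
But log-concavity of $\hat h$ gives $\hat r(x)\hat r(x+6b)\le e^{9b^2}\hat r(x+3b)^2$, a contradiction for large $T$.

It follows that $(\sqrt{\hat g}-\sqrt{\tilde g})^2\ge ct^2f_0$ on a subset of $[x_+-2b,x_++5b]$ of measure at least $b$. There $f_0\succeq f_0(x_+)$. The same argument applies at $x_-$, so $\Gamma\preceq D^2$. With \eqref{key}, this gives $|t|^{2+\gamma}\preceq\eps$. Hence $T\ge c\log n$.

\emph{Step 2: the tails.} The normal tail bound gives $G(\R\setminus A)\preceq\pi$. By Lemma \ref{lem:local}(d) and Step 1,
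\begin{equation}\label{tails}
\int_{\Omega\setminus A}\Lambda\,d\nu\preceq\eps^2+\eps D.
\end{equation}

\emph{Step 3: the center.} The concave function $\phi$ has oscillation $O(\log n)$ on $S$, so its slope is $O(\log n)$ on $[x_-+b/2,x_+-b/2]$. Thus $A$ splits into $O(\log^2n)$ cells $J$ of length of order $1/\log n$. Put $\lambda_J=|t|/\inf_Jr$. By \eqref{slope}, $\lambda_J\le e^{-c\sqrt{\log n}}$. We claim that
\begin{equation}\label{center}
\int_J\Lambda\,d\nu\lesssim\eps^2+\eps D+\lambda_J\eps^{8/5}\|w\|_J^{2/5}.
\end{equation}
We have $|t|\sqrt{G(J)}\le C\lambda_J\|w\|_J$. If $J$ is not regular, this term can be absorbed in Lemma \ref{lem:local}(b), giving $\|w\|_J\lesssim\eps+D$. Then \eqref{center} follows from Lemma \ref{lem:local}(a).

Let $J$ be regular. Put $\psi=\log(\hat h+tf_0)$ and $\Delta=\psi-\tilde\phi$. Then $|\psi-\phi|\le1$ and $y=y_\Delta$ on $J$, and Lemma \ref{lem:local}(c) applies. It gives $\|w\Delta\|_J\le CD$ and reduces \eqref{center} to the same bound for $\int_J\Delta\tilde w\,d\nu$.

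Write $\psi=\hat\phi+\chi(v)$, with $v=\log f_0-\hat\phi$ and $\chi(v)=\log(1+te^v)$. On $J$ we have $|\chi'(v)|+|\chi''(v)|\le C\lambda_J$ and $|v'|\le C\log n$. Hence
\[
\psi''=\{1-\chi'(v)\}\hat\phi''-\chi'(v)+\chi''(v)(v')^2\le C\lambda_J\log^2n=:\lambda
\]
in the sense of distributions. Since $\phi''\le-1$, the function $(\psi+\lambda\phi)/(1+\lambda)$ is concave on $J$. It is within one of $\phi$, and it differs from $\tilde\phi$ by $(\Delta-\lambda u)/(1+\lambda)$. Lemma \ref{lem:aux}(b) and \eqref{energy} give, for some $K\lesssim1$,
\begin{equation}\label{brace}
\int_J\Delta\tilde w\,d\nu\le K(\eps D+\eps^2)+\lambda\Big\{\int_Ju\tilde w\,d\xi+K\eps\|wu\|_J-c\|wu\|_J^2\Big\}.
\end{equation}

The right derivative of $u$ has variation at most $C/|J|$ on $J$. For an integer $m\ge1$, cut $J$ into at most $Cm$ intervals $I$ of length at most $|J|/m$ on which this variation is at most $1/(m|J|)$. On each $I$, $u$ is an affine function plus a remainder of $V(I)$ norm $O(m^{-2})$. The $V(I)$ norm of an affine function is at most a constant times its root mean square on $I$. By \eqref{bv} and the Cauchy--Schwarz inequality,
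\[
\int_Ju\tilde w\,d\xi\lesssim\sum_I\big(\eps\|wu\|_I+\eps m^{-2}\|w\|_I+\eps^2\big)\lesssim\eps\sqrt m\|wu\|_J+\eps m^{-3/2}\|w\|_J+m\eps^2.
\]
Maximizing over the value of $\|wu\|_J$ shows that the braces in \eqref{brace} are $\lesssim m\eps^2+\eps m^{-3/2}\|w\|_J$. The choice $m=\lceil(\|w\|_J/\eps)^{2/5}\rceil$ proves \eqref{center}.

\emph{Step 4: conclusion.} The function $\log f_0-\gamma\log r$ is convex on $[x_-,x_+]$, so it is largest at an endpoint. Thus $f_0\le\rho r^\gamma$ there. Since $|t|\le r\le C$ on $J$,
\[
\lambda_J\|w\|_J^{2/5}\le C|t|\sup_J(f_0/r^3)^{1/5}\le C|t|\rho^{1/5}\big(|t|^{(\gamma-3)/5}+1\big)=C\big(\Gamma^{1/5}+|t|\rho^{1/5}\big).
\]
By \eqref{basic}, \eqref{tails}, \eqref{center} and Step 1,
\[
D^2\preceq\eps^2+\eps D+\eps^{8/5}D^{2/5}+\eps^{8/5}|t|\rho^{1/5}.
\]
Young's inequality gives $\Gamma\preceq D^2\preceq\eps^2+\eps^{8/5}|t|\rho^{1/5}$. Dividing by $\rho\succeq1$, we obtain
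\[
|t|^{2+\gamma}\preceq n^{-1}+n^{-4/5}|t|.
\]
Since $2+\gamma=(2-\sigma^2)/(1-\sigma^2)$ and $1+\gamma=1/(1-\sigma^2)$, it follows that $|t|\preceq n^{-\beta}$.

\paragraph{The density.}
We use two published results. The univariate log-concave densities with mean near zero and variance near one have Hellinger bracketing entropy $O(\delta^{-1/2})$ (Kim and Samworth, 2016, Theorem 4). In a class with this entropy that contains the true density, all members with at least its likelihood lie within Hellinger distance $O_P(n^{-2/5})$ of it, uniformly over the true density (Wong and Shen, 1995, Theorem 1).

Standardize by the mean and variance of $f_*$, and take $U_1$ small. The first result, with a grid for $p$, gives entropy $O(\delta^{-1/2})$ for $\{g_{\theta'}:\theta'\in U_1\}$. The true parameter satisfies the cap, so the second gives $\|\hat g-g_\theta\|_1=O_P(n^{-2/5})$. Finally, $p\|\hat f-f\|_1\le\|\hat g-g_\theta\|_1+2|t|$. \qed

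\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method. For $R\to\infty$ and $t\downarrow0$ to be chosen, put
\[
A=[-R,R],\quad\pi=F_0(A^c),\quad\kappa=(\log n)^{-2},\quad h=p_*f_*e^{-\kappa x^2}1_A,\quad a=1-\int h.
\]
Consider the densities
\[
g_1=af_0+h,\qquad g_2=\frac{(a-t)f_0+(h+tf_01_A)}{1-t\pi}.
\]
Their weights on $f_0$ differ by at least $t/2$. Since $g_2/g_1=\{1-(t/a)1_{A^c}\}/(1-t\pi)$, their $\chi^2$ divergence is at most $Ct^2\pi$.

In setting (a), take $R=(\log n)/4$ and $t=(n\pi)^{-1/2}\asymp e_n'$. Then $tf_0/h\le n^{-1/5}$ on $A$ for large $n$.

In setting (b), take $t=e_n'$, $T=\log(1/t)$ and $R=\sqrt{2\gamma T}-C_1$, where $\gamma=\sigma^2/(1-\sigma^2)$. If $C_1$ is large, then on $A$
\[
tf_0/h\le\exp\{-T+R^2/(2\gamma)+O(R)\}\le e^{-\sqrt T}.
\]
Also $\pi\le2t^\gamma e^{C_1\sqrt{2\gamma T}}$. So $nt^2\pi\le1$ if the constant in $e_n'$ is large.

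In both settings, on $A$ and for large $n$,
\[
\{\log(1+tf_0/h)\}''\le C(1+R^2)\sup_A(tf_0/h)\le\kappa.
\]
Hence the second derivatives of $\log h$ and $\log(h+tf_0)$ on $A$ are at most $(\log f_*)''$. Both $g_1$ and $g_2$ therefore have their unknown component in $\F'$, and their parameters tend to $(p_*,f_*)$. As $nt^2\pi\le1$, the $\chi^2$ divergence between the two laws of the sample is bounded. The two error probabilities of any test thus have a sum bounded away from zero, which proves the theorem. \qed

\end{document}
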